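\documentclass[12pt,a4paper]{article}
\usepackage[left=1in,right=1in,top=1.2in,bottom=1.2in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,natbib,titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\Po{{\rm Po}}
\def\Cov{{\rm Cov}}
\def\ep{\varepsilon}
\newcommand{\app}[1]{\vspace{5mm}\begin{center}{\bf\large #1}\end{center}}

\title{{\bf Coherent Benchmarking in Small Area Estimation:\\
From Constrained Bayes to Entropic Tilting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}
A posterior distribution of small area parameters can be adjusted in many ways so that its means add up to a benchmark. We ask which ways are self-consistent. A benchmarking rule is called coherent if merging areas does not change the answer, if independent regions share the adjustment and can be benchmarked in two stages, and if a provisional benchmark can be revised without leaving a trace. We consider rules that use only the posterior and the target and are defined on all posteriors with an everywhere finite moment generating function. For any number of benchmarks, we prove that the coherent rules that are continuous, are affine equivariant, keep structural zeros and accept every feasible target form a single family indexed by $\alpha\in[0,1]$. One end is the covariance-weighted constrained Bayes shift, and the other is entropic tilting. Without continuity or equivariance, entropic tilting is the only coherent rule that keeps each area within the convex hull of its support. No loss function or divergence is assumed. The main tool is that every automorphism of the convolution semigroup of such distributions is, up to translations, an exponential tilt followed by a linear map.

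\bigskip\noindent
{\bf Key words}: aggregation; convolution semigroup; posterior distribution; two-stage benchmarking

\section{Introduction}

Model-based estimates for small areas \citep{rao2015} are usually published together with a more reliable figure for the whole population, and the two are expected to agree. Benchmarking is the adjustment that enforces this agreement. Since the constraint fixes only a total, a method must decide how the discrepancy is divided among the areas. A Bayesian method must also decide what happens to the rest of the posterior distribution.

Many answers are in use. Constrained risk minimization gives an additive adjustment whose shares depend on the weights of a quadratic loss \citep{wang2008,datta2011,bell2013}, and other losses give multiplicative adjustments \citep{ghosh2015}. \cite{ghosh2013} and \cite{pfeffermann2014} treat benchmarking in two stages. \cite{zhang2020} and \cite{bhowmick2026} build the constraint into the Bayesian model. \cite{janicki2017} minimize the Kullback-Leibler divergence from a normal approximation of the posterior, and \cite{sugasawa2024} minimize it from the exact hierarchical posterior, which results in entropic tilting (ET).

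\cite{sugasawa2024} recommend ET as a principled replacement for ad-hoc adjustments. However, most of its competitors are also optimal for some criterion, and the Kullback-Leibler divergence is one more choice of criterion. The question behind their proposal is whether anything in the benchmarking problem itself singles out a method.

We answer this question using three consistency requirements. First, merging areas before benchmarking should give the same result as merging them afterwards. Second, regions that are independent under the posterior should share the adjustment, and each should be able to recover its own results from its benchmarked total. Third, benchmarking to a provisional figure and then to the final one should be the same as benchmarking to the final one. We call a rule with these properties coherent. The rule may reweight posterior draws, move them, or replace them altogether. It must use only the posterior and the target, and it must be defined for every posterior with an everywhere finite moment generating function, whatever the dependence between areas.

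These requirements leave very little freedom. Theorem~\ref{thm:class} lists all coherent rules that are continuous, are affine equivariant and keep structural zeros. Each removes a fixed fraction $\alpha$ of the discrepancy by tilting, and removes the rest by translating every area further in the direction in which the tilt moved it. The rules that accept every feasible target are those with $0\le\alpha\le1$. The case $\alpha=0$ gives the constrained Bayes estimator whose loss matrix is the posterior precision, and $\alpha=1$ is ET. Theorem~\ref{thm:range} shows, without continuity or equivariance, that ET is the only coherent rule that keeps each area in the convex hull of its support. Theorem~\ref{thm:point} drops the third requirement and so covers methods that report only point estimates. If the first two requirements hold and the estimates respect the same bounds, the estimates are averages of tilted posterior means.

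Axiomatic derivations of minimum relative entropy go back to \cite{shore1980}, \cite{tikochinsky1984} and \cite{csiszar1991}. The closest result to ours is that of \cite{sandomirskiy2023}: a map on finitely supported distributions on the integers that preserves supports and commutes with convolution is an exponential tilt. These results compare ways of reweighting a fixed sample space. They therefore exclude from the start the usual competitors of ET in small area estimation, which move the support. To include them, we determine up to translations all convolution automorphisms of the distributions on $\R^d$ with an everywhere finite moment generating function, with no condition on supports and no continuity (Theorem~\ref{thm:aut}). Real-valued homomorphisms of related semigroups were classified by \cite{mattner1999} under continuity and by \cite{mu2024} under monotonicity. Our requirements also have counterparts in economics. Consistency and composition axioms for dividing a sum appear in \cite{young1987} and \cite{moulin2000}, and \cite{jiao2022} use merging and range axioms to characterize conditional mean risk sharing.

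Section~2 defines coherent rules and states the results. Section~3 illustrates them with standard models and methods, and Section~4 discusses their limits. All proofs are in the Appendix.

\section{Coherent Benchmarking Rules}

\subsection{Posteriors and rules}

Fix the number $J\ge1$ of benchmarks. Let $X_i\in\R^J$ be the contribution of area $i$ to the benchmarked quantities, for $i=1,\ldots,m$, and let $S=\sum_iX_i$. For the usual mean constraint, $J=1$ and $X_i=w_i\theta_i$, where $\theta_i$ is the area mean and $w_i$ is a known weight.

Let $\cE(\R^d)$ be the set of distributions on $\R^d$ whose moment generating function is finite everywhere. Convergence in $\cE(\R^d)$ means pointwise convergence of these functions, which implies locally uniform convergence of all their derivatives. A \emph{posterior} is an element $f$ of $\cP_m=\cE(\R^{Jm})$ for some $m\ge1$, regarded as the law of $X=(X_1,\ldots,X_m)$. We call $f$ \emph{regular} if $\Cov_f(S)$ is nonsingular. We write $H(f)$ for the relative interior of the convex hull of the support of $S$, and call its elements \emph{feasible targets}.

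A \emph{rule} $B$ assigns to every posterior $f\in\cP_m$ a nonempty set $\cT(f)\subset\R^J$ of accepted targets, and to every $C\in\cT(f)$ a distribution $B(f,C)\in\cP_m$ under which $E[S]=C$. The \emph{benchmarked estimates} are the means of the $X_i$ under $B(f,C)$. A method that reports only point estimates is a rule whose output is a point mass.

For $\gamma\in\R^J$, define the tilted posterior by
$$
f^\gamma(dx)\propto\exp\Big(\gamma^\top\sum_{i=1}^mx_i\Big)f(dx).
$$
The map $\gamma\mapsto E_{f^\gamma}[S]$ has range $H(f)$ and is one-to-one modulo the null space of $\Cov_f(S)$ \citep[Theorem~3.6]{brown1986}. ET is the rule that accepts every $C\in H(f)$ and returns the $f^\gamma$ with $E_{f^\gamma}[S]=C$. This distribution minimizes the Kullback-Leibler divergence from $f$ under the constraint \citep{csiszar1975}.

\subsection{Coherence}

A \emph{merge} is a map $M$ that partitions the areas into nonempty labeled groups and returns the group sums. Relabeling the areas is a special case. We write $Mf$ for the law of $MX$. A rule is \emph{coherent} if it satisfies the following three conditions.

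\begin{itemize}
\item[(C1)] \emph{Merging.} For every merge $M$, we have $\cT(Mf)=\cT(f)$ and $B(Mf,C)=MB(f,C)$.

\item[(C2)] \emph{Two stages.} Let $f=f_1\otimes f_2$ consist of two independent regions. For $C\in\cT(f)$, let $C_1$ and $C_2$ be the benchmarked estimates of the regional totals. Then $C_r\in\cT(f_r)$ for $r=1,2$, and
$$
B(f,C)=B(f_1,C_1)\otimes B(f_2,C_2).
$$
The map $C\mapsto C_1$ takes $\cT(f)$ onto $\cT(f_1)$, and is one-to-one if $f_1$ is regular.

\item[(C3)] \emph{Revision.} We have $E_f[S]\in\cT(f)$ and $B(f,E_f[S])=f$. If $g=B(f,C)$, then $\cT(g)=\cT(f)$ and $B(g,C')=B(f,C')$ for every $C'\in\cT(f)$.
\end{itemize}

The last sentence of (C2) is what we mean by sharing the adjustment. Any total that a region could be given on its own arises from some national target, and a region with an uncertain total responds to every change of the national target.

We also use three optional conditions. For a nonsingular $J\times J$ matrix $L$ and $a=(a_1,\ldots,a_m)$, let $Lf+a$ denote the law of $(LX_i+a_i)_{i\le m}$.

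\begin{itemize}
\item[(Eq)] \emph{Equivariance and structural zeros.} If $C\in\cT(f)$, then $LC+\sum_ia_i\in\cT(Lf+a)$ and $B(Lf+a,LC+\sum_ia_i)=LB(f,C)+a$. If $u^\top X_i=0$ almost surely under $f$ for some $u\in\R^J$, the same holds under $B(f,C)$.

\item[(Ct)] \emph{Continuity.} If $f$ is regular, $C\in\cT(f)$, $f_n\to f$ and $C_n\to C$, then $C_n\in\cT(f_n)$ for large $n$ and $B(f_n,C_n)\to B(f,C)$.

\item[(Rg)] \emph{Range.} Under $B(f,C)$, each $X_i$ lies almost surely in the closed convex hull $K_i(f)$ of its support under $f$.
\end{itemize}

Condition (Eq) says that units and origins are irrelevant, and that an area that does not contribute to a benchmark is not made to contribute to it. Condition (Rg) keeps rates nonnegative and proportions between zero and one.

\subsection{Classification}

Let $\Gamma_i(f)=\Cov_f(X_i,S)$, a $J\times J$ matrix. For $\alpha\in\R$ and $t\in\R^J$, let $\Psi^\alpha_tf$ be the translate of $f^{\alpha t}$ under which $X_i$ has mean
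\begin{equation}\label{eq:family}
E_f[X_i]+\int_0^1\Gamma_i(f^{u\alpha t})\,t\,du
=\begin{cases}
E_f[X_i]+\alpha^{-1}\big(E_{f^{\alpha t}}[X_i]-E_f[X_i]\big),&\alpha\ne0,\\
E_f[X_i]+\Gamma_i(f)\,t,&\alpha=0.
\end{cases}
\end{equation}
Define $B_\alpha(f,C)=\Psi^\alpha_tf$, where $t$ is chosen so that these means add up to $C$. The accepted targets are those for which such a $t$ exists. They form the set
\begin{equation}\label{eq:targets}
\cT_\alpha(f)=E_f[S]+\alpha^{-1}\big(H(f)-E_f[S]\big)
\end{equation}
if $\alpha\ne0$, and the affine hull of $H(f)$ if $\alpha=0$. The solution $t$ is unique modulo the null space of $\Cov_f(S)$, which does not affect $\Psi^\alpha_tf$.

The rule $B_1$ is ET. For regular $f$, the rule $B_0$ translates the posterior so that the estimates become
\begin{equation}\label{eq:cb}
E_f[X_i]+\Cov_f(X_i,S)\,\Cov_f(S)^{-1}\big(C-E_f[S]\big).
\end{equation}
When the posterior covariance matrix is nonsingular, this is the constrained Bayes estimator \citep{datta2011,bell2013} for the quadratic loss weighted by its inverse.

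\begin{thm}\label{thm:class}
For every $J\ge1$, a rule is coherent and satisfies {\rm(Eq)} and {\rm(Ct)} if and only if it equals $B_\alpha$ for some $\alpha\in\R$. Such a rule accepts every feasible target of every posterior if and only if $0\le\alpha\le1$.
\end{thm}

The number $\alpha$ cannot depend on the posterior, the target or the number of areas. The theorem determines the whole benchmarked distribution, and hence credible intervals as well as point estimates. In particular, a rule satisfying these conditions can change the shape or the spread of a posterior only by an exponential tilt.

\subsection{Rules that respect the parameter space}

The range condition selects one member of this family, and it makes (Eq) and (Ct) unnecessary.

\begin{thm}\label{thm:range}
If a coherent rule satisfies {\rm(Rg)}, then for every posterior $f$ and every $C\in\cT(f)$, the target $C$ is feasible and $B(f,C)$ is the entropic tilt of $f$ with mean total $C$. Conversely, ET is coherent and satisfies {\rm(Rg)}.
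\end{thm}

The other rules with $0\le\alpha<1$ fail even for point estimates at feasible targets. Let $X_1\sim U(0,1)$ and $X_2\sim N(0,1)$ be independent, so that every $C$ is feasible. As $C\to-\infty$, the $B_\alpha$ estimate of $X_1$ tends to $(1-\alpha^{-1})/2<0$ if $0<\alpha<1$, and to $-\infty$ if $\alpha=0$.

Condition (C3) cannot be removed from either theorem. To see this, take $X\sim f$ and $X'\sim f^t$ independent, and return the law of $(X+X')/2$ with $t$ chosen to meet the target. This rule satisfies all the other conditions, and it is not any $B_\alpha$ because it turns a two-point law into a three-point law. Its estimates are still built from tilts, and the next theorem shows that this is unavoidable.

\begin{thm}\label{thm:point}
Suppose that a rule satisfies {\rm(C1)} and {\rm(C2)}, and that its estimate of $X_i$ always lies in $K_i(f)$. Then there is a family $\Pi$ of probability measures on $\R^J$, depending only on the rule, with the following property. For every posterior $f$, the vectors of benchmarked estimates obtained as $C$ ranges over $\cT(f)$ are exactly
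$$
\int E_{f^\gamma}[X]\,\pi(d\gamma),\qquad\pi\in\Pi.
$$
\end{thm}

Averages of tilted means are known in insurance as mixed Esscher premiums \citep{gerber1981}.

\subsection{Automorphisms of the convolution semigroup}

Merging two independent regions area by area convolves their posteriors. For this reason, a coherent rule consists of bijections that commute with convolution, as shown in Appendix~A1. Theorems~\ref{thm:class} and~\ref{thm:range} rest on the following description of such maps. For $\mu\in\cE(\R^d)$, let $\mu^\gamma(dx)\propto e^{\gamma^\top x}\mu(dx)$, and let $A\mu$ be the image of $\mu$ under a matrix $A$. We write $\mu\doteq\nu$ if $\mu$ is a translate of $\nu$.

\begin{thm}\label{thm:aut}
Let $d\ge1$, and let $\Phi$ be a bijection of $\cE(\R^d)$ such that $\Phi(\mu*\nu)=\Phi\mu*\Phi\nu$ for all $\mu,\nu$. Then there are a unique $\gamma\in\R^d$ and a unique nonsingular matrix $A$ such that $\Phi\mu\doteq A\mu^\gamma$ for every $\mu\in\cE(\R^d)$.
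\end{thm}

No continuity or measurability of $\Phi$ is assumed. The translation may depend on $\mu$, as it does for the rule $B_0$. The proof first identifies $\Phi$ on Poisson distributions. It then reaches all other distributions by turning approximate convolution identities, such as the central limit theorem, into exact ones.

\section{Illustrative Models and Benchmarking Methods}

\subsection{Fay-Herriot model}

Let $y_i\mid\theta_i\sim N(\theta_i,D_i)$ independently \citep{fay1979}, with any proper prior on $\theta=(\theta_1,\ldots,\theta_m)$, and let $X_i=w_i\theta_i$. The normal likelihood puts the posterior in $\cP_m$, even under the Laplace and horseshoe priors considered by \cite{sugasawa2024}. Tilting by $\gamma$ amounts to replacing $y_i$ by $y_i+\gamma D_iw_i$. If $\widehat\theta(y)$ is the posterior mean and $D={\rm diag}(D_1,\ldots,D_m)$, the estimator given by $B_\alpha$ for $\alpha\ne0$ is therefore
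$$
\widehat\theta(y)+\alpha^{-1}\big\{\widehat\theta(y+\alpha tDw)-\widehat\theta(y)\big\}.
$$
When the posterior is normal, as in the empirical Bayes approach with normal random effects, all the rules $B_\alpha$ coincide. For such a posterior, the conditions of Theorem~\ref{thm:class} allow exactly one answer.

\subsection{Poisson-gamma model}

Here the empirical Bayes posteriors of the rates are independent, $\lambda_i\sim{\rm Ga}(a_i,b_i)$, and $X_i=w_i\lambda_i$ with $w_i>0$. A gamma distribution is not in $\cE(\R)$, so the uniqueness statements apply to its truncations and to finite sets of posterior draws, but not to the distribution itself. Formula (\ref{eq:family}) still makes sense when $\alpha tw_i<b_i$ for all $i$, and it gives
$$
\widehat\lambda_i=\frac{a_i}{b_i}\cdot\frac{b_i+(1-\alpha)tw_i}{b_i-\alpha tw_i}.
$$
Among $\alpha\in[0,1]$, this is positive for all such $t$ only when $\alpha=1$.

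\subsection{Other methods}

Dividing the discrepancy in proportion to the posterior variances of the $X_i$ agrees with (\ref{eq:cb}) for independent areas, but violates (C1) under dependence. If $X_1=X_2$, if $X_3$ is independent of them, and if all have variance one, the share of the third area falls from $1/3$ to $1/5$ when the first two are merged.

Ratio adjustment multiplies every draw by $C/E_f[S]$. It commutes with merging and can be revised on positive posteriors. However, it can move a proportion above one, and on signed posteriors it violates (C2), since the estimate for a region with mean zero never responds.

Projecting each draw onto the constraint, or conditioning on $S=C$, makes the total degenerate. This creates dependence between independent regions and changes a posterior that already meets the target, so (C2) and (C3) fail. Conditioning is appropriate when $C$ is known to be the true value of $S$. Our conditions describe the different task of making published means agree with $C$ while $S$ remains uncertain.

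\section{Concluding remarks}

Among rules defined on all posteriors with an everywhere finite moment generating function, entropic tilting can be derived without reference to entropy. It is the only coherent rule that respects the range of each area. If the range condition is replaced by (Eq), (Ct) and acceptance of all feasible targets, one number remains to be chosen, and it interpolates between ET and the constrained Bayes shift.

These results concern consistency, and make no claim about frequentist risk or coverage. They also use the full domain of the rule. We have not classified rules defined only on nonnegative posteriors, where ratio adjustment is a further candidate, or rules that use design information beyond the posterior.

\appendix

\app{Appendix A1: Structure of coherent rules}

For a finite signed measure $\Lambda$ on $\R^d$, let $\exp(\Lambda)=\sum_{k\ge0}\Lambda^{*k}/k!$. For $\Lambda\ge0$, let $\Po(\Lambda)=e^{-\Lambda(\R^d)}\exp(\Lambda)$ be the compound Poisson law. If $\lambda>0$ and $x\ne0$, any translate of $\Po(\lambda\delta_x)$ determines $\lambda$ and $x$. Moreover,
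\begin{equation}\label{eq:poisson}
A\,\Po(\delta_x)^\gamma=\Po\big(e^{\gamma^\top x}\delta_{Ax}\big).
\end{equation}

We measure the strength of an adjustment by its effect on a reference area, in the spirit of the parametric representation of \cite{young1987}. Let $\rho=N(0,I_J)\in\cP_1$ and $\cT=\cT(\rho)$. We call each $B(f,C)$ with $C\in\cT(f)$ a \emph{version} of $f$.

\begin{lem}\label{lem:param}
Under {\rm(C1)} and {\rm(C2)}, there are maps $\Phi_t:\cP_m\to\cP_m$, for $t\in\cT$ and $m\ge1$, such that
\begin{itemize}
\item[(a)] the versions of $f$ are exactly the $\Phi_tf$ with $t\in\cT$, and $\Phi_t\rho$ has mean $t$;
\item[(b)] $\Phi_t(Mf)=M\Phi_tf$ for every merge $M$;
\item[(c)] $\Phi_t(f\otimes f')=\Phi_tf\otimes\Phi_tf'$, and $\Phi_t(f*f')=\Phi_tf*\Phi_tf'$ for $f,f'\in\cP_m$.
\end{itemize}
If {\rm(C3)} also holds, then $\Phi_0$ is the identity and every $\Phi_t$ is a bijection of $\cP_m$.
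\end{lem}

\begin{proof}
By (C2), exactly one target $C$ for $\rho\otimes f$ gives the first area the estimate $t$. Define $\Phi_tf$ by $B(\rho\otimes f,C)=B(\rho,t)\otimes\Phi_tf$. It is a version of $f$, and every version arises in this way by the surjectivity in (C2) with the regions exchanged. By (C1), $B(\rho\otimes\rho,C)$ is symmetric in the two areas, so $\Phi_t\rho=B(\rho,t)$. This proves (a). Part (b) is (C1) for merges that leave the reference area alone.

By (C2), $\Phi_t(f\otimes f')$ is a product $g\otimes g'$. Splitting $\rho\otimes f\otimes f'$ as $(\rho\otimes f)\otimes f'$ shows that $B(\rho,t)\otimes g$ is a version of $\rho\otimes f$. Hence $g=\Phi_tf$, and $g'=\Phi_tf'$ by relabeling. Since $f*f'$ is a merge of $f\otimes f'$, part (c) follows.

Assume (C3). Then $\rho\otimes f$ is a version of itself, so $\Phi_0f=f$. If $\Phi_tf=\Phi_tf'$, then $f\otimes f'$ and $f'\otimes f$ have a common version $g$. They also have the same mean total $C_0$, so both equal $B(g,C_0)$, and $f=f'$. Finally, let $g\in\cP_m$ be arbitrary. By (C3), $\rho$ is a version of $B(\rho,t)$. By (C2), $B(\rho,t)\otimes g$ therefore has a version of the form $\rho\otimes f$. By (C3) again, $B(\rho,t)\otimes g$ is a version of $\rho\otimes f$, which means that $g=\Phi_tf$.
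\end{proof}

The next lemma uses Theorem~\ref{thm:aut}, whose proof in Appendix~A5 is independent of the results on rules.

\begin{lem}\label{lem:form}
For a coherent rule and $t\in\cT$, there are a unique $\gamma_t\in\R^J$ and a unique nonsingular $J\times J$ matrix $A_t$ such that $\Phi_tf\doteq A_tf^{\gamma_t}$ for all $m$ and all $f\in\cP_m$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:param} and Theorem~\ref{thm:aut}, $\Phi_t$ acts on $\cP_m$, up to translations, as a tilt by some $g_m\in\R^{Jm}$ followed by a linear map $L_m$ of $\R^{Jm}$. Let $x\in\R^{Jm}$ have block $x_i\ne0$ in area $i$ and zeros elsewhere. Then $\Po(\delta_x)$ is the product of $\Po(\delta_{x_i})$ and $m-1$ copies of $\delta_0$, and $\Phi_t\delta_0=\delta_0$. By Lemma~\ref{lem:param}(c) and (\ref{eq:poisson}), $g_m^\top x=g_1^\top x_i$, and $L_mx$ has block $L_1x_i$ in area $i$ and zeros elsewhere. Take $\gamma_t=g_1$ and $A_t=L_1$. Uniqueness follows from (\ref{eq:poisson}).
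\end{proof}

\app{Appendix A2: Proof of Theorem~\ref{thm:class}}

The maps $\Psi^\alpha_t$ commute with merges and products and keep structural zeros. From (\ref{eq:family}), $\Psi^\alpha_0$ is the identity, $\Psi^\alpha_u\Psi^\alpha_t=\Psi^\alpha_{u+t}$, and $\Psi^\alpha_t(Lf+a)=L\Psi^\alpha_{L^\top t}f+a$. For regular $f$, the mean total of $\Psi^\alpha_tf$ is one-to-one in $t$. These facts give (C1)--(C3) and (Eq) for $B_\alpha$. The Jacobian of this mean total is the nonsingular matrix $\Cov_{f^{\alpha t}}(S)$, so the implicit function theorem gives (Ct). Since $H(f)$ is convex and contains $E_f[S]$, we have $H(f)\subset\cT_\alpha(f)$ for $0\le\alpha\le1$. For every other $\alpha$, (\ref{eq:targets}) shows that this inclusion fails at $f=\Po(\delta_x)$.

Conversely, let $B$ be coherent and satisfy (Eq) and (Ct). Let $\Delta_{t,i}(f)$ be the mean of $X_i$ under $\Phi_tf$ minus its mean under $f$. It is additive under convolution. By (Eq) applied to $\rho\otimes f$, it does not change when $f$ is translated.

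\medskip\noindent
\emph{Step 1: $\cT$ is open and $\Phi_tf$ is jointly continuous in $(t,f)$.}
Let $f_n\to f$. By interpolating with mixtures, construct a continuous path $(f^{(u)})_{u\in\R}$ with $f^{(1/n)}=f_n$ and $f^{(u)}=f$ for $u\le0$. Each $\rho\otimes f^{(u)}$ is regular. By (Ct), the set $O=\{(u,C):C\in\cT(\rho\otimes f^{(u)})\}$ is open in $\R^{J+1}$. Let $C_1$ be the estimate of the reference area. By (Ct) and (C2), the map $(u,C)\mapsto(u,C_1)$ is a continuous bijection from $O$ onto $\R\times\cT$. By Brouwer's invariance of domain, $\cT$ is open and the inverse map is continuous. Using (Ct) again, $\Phi_{t_n}f_n\to\Phi_tf$ whenever $t_n\to t$ in $\cT$.

\medskip\noindent
\emph{Step 2: normal posteriors.}
Fix $t\in\cT$. The vector $\Delta_{t,i}(f)$ depends only on the law of $(X_i,S)$, as we see by merging the other areas, or by adding an area with law $\delta_0$ if $m=1$. On centered normal laws it is an additive continuous function of the covariance matrix of $(X_i,S)$, and hence a linear one. Let $Q(v,s)$ be its value when $(X_i,S)=(Zv,Zs)$ with $Z\sim N(0,1)$ and $v,s\in\R^J$. Then $Q$ is a homogeneous quadratic polynomial in $(v,s)$.

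Merging the first two of the areas $Zv$, $Zv'$, $Z(s-v-v')$ shows that $Q$ is additive in $v$. It is therefore bilinear. Since structural zeros are kept, $Q(v,s)$ is a multiple of $v$. It follows that $Q(v,s)=(s^\top\lambda)v$ for some $\lambda\in\R^J$. The law $\rho$ is the convolution of the laws of $Ze_1,\ldots,Ze_J$, where the $e_j$ are the unit vectors, so $t=\sum_jQ(e_j,e_j)=\lambda$. By linearity,
\begin{equation}\label{eq:gauss}
\Delta_{t,i}(f)=\Gamma_i(f)\,t\qquad\text{for every normal }f.
\end{equation}

\medskip\noindent
\emph{Step 3: the tilt and the linear map.}
By (Eq), $L\Phi_t\rho\otimes L\Phi_tf$ is a version of $L\rho\otimes Lf$. It thus equals $\Phi_{t'}(L\rho)\otimes\Phi_{t'}(Lf)$ for some $t'\in\cT$. Comparing the means of the first area by (\ref{eq:gauss}) gives $Lt=LL^\top t'$, that is, $t=L^\top t'$. So $\cT$ is invariant under all nonsingular matrices. Being open and containing $0$, it equals $\R^J$, and
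\begin{equation}\label{eq:conj}
\Phi_t(Lf)=L\Phi_{L^\top t}f.
\end{equation}
By the uniqueness in Lemma~\ref{lem:form}, $\gamma_{L^\top t}=L^\top\gamma_t$ and $A_{st}=A_t$ for scalars $s\ne0$.

For $t\ne0$, the vector $\gamma_t$ is fixed by every nonsingular matrix that fixes $t$, so it is a multiple of $t$. Nonsingular matrices act transitively on nonzero vectors, so $\gamma_t=\alpha t$ for a single $\alpha\in\R$. Next, $\Phi_{st}\Po(\delta_x)\doteq\Po(e^{\alpha st^\top x}\delta_{A_tx})$, and the left side tends to $\Po(\delta_x)$ as $s\to0$ by Step~1. Hence $A_t=I_J$ and $\Phi_tf\doteq f^{\alpha t}$.

\medskip\noindent
\emph{Step 4: the translation.}
Let $f$ be centered, let $s\downarrow0$, and put $n=\lfloor s^{-2}\rfloor$. The rescaled convolution power $(sI_J)f^{*n}$ converges in $\cP_m$ to the centered normal law with the covariance matrix of $f$. By (\ref{eq:conj}), Step~1 and (\ref{eq:gauss}),
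$$
sn\,\Delta_{st,i}(f)=\Delta_{t,i}\big((sI_J)f^{*n}\big)\to\Gamma_i(f)\,t.
$$
Thus $\Delta_{st,i}(f)/s\to\Gamma_i(f)t$, and by translation invariance this holds for every $f$.

By (C3), $\Phi_{t'}\Phi_t(\rho\otimes f)$ is a version of $\rho\otimes f$. Its first factor is $\Phi_{t'}N(t,I_J)=N(t+t',I_J)$, so $\Phi_{t'}\Phi_t=\Phi_{t+t'}$. Consequently the continuous function $u\mapsto\Delta_{ut,i}(f)$ has right derivative $\Gamma_i(\Phi_{ut}f)t=\Gamma_i(f^{u\alpha t})t$, which is continuous in $u$. Integrating over $[0,1]$ gives (\ref{eq:family}). Hence $\Phi_t=\Psi^\alpha_t$ for all $t\in\R^J$, and $B=B_\alpha$ by Lemma~\ref{lem:param}(a). \qed

\app{Appendix A3: Proof of Theorem~\ref{thm:range}}

ET is $B_1$ and does not change supports, which proves the converse statement. Now let $B$ be coherent and satisfy (Rg), and fix $t\in\cT$. By (C3), $f$ and $\Phi_tf$ are versions of each other, so $K_i(\Phi_tf)=K_i(f)$. By Lemma~\ref{lem:form}, $\Phi_tf=A_tf^{\gamma_t}+\beta(f)$ for a nonrandom vector $\beta(f)$. Therefore
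$$
K_i(f)=A_tK_i(f)+\beta_i(f).
$$
For one area with law $\Po(\delta_x)$, the set $K_1$ is a half-line, so $A_tx$ is a positive multiple of $x$. For a law with support $\{0,x\}$, it is a segment, so $|A_tx|=|x|$. Hence $A_t=I_J$. A convex set that is invariant under a nonzero translation contains a line. Thus $\beta_i(f)=0$ whenever $K_i(f)$ lies in an orthant.

For arbitrary $f$, split each area into the two areas $\max(X_i,0)$ and $\min(X_i,0)$, taken coordinatewise. The resulting $\tilde f\in\cP_{2m}$ has $\beta(\tilde f)=0$, so $\Phi_t\tilde f=\tilde f^{\gamma_t}$. Merging the pairs gives $\Phi_tf=f^{\gamma_t}$, and Lemma~\ref{lem:param}(a) completes the proof. \qed

\app{Appendix A4: Proof of Theorem~\ref{thm:point}}

Fix $t\in\cT$ as in Lemma~\ref{lem:param}. It suffices to find a probability measure $\pi$, not depending on $f$, that represents the means of $\Phi_tf$. We embed the problem in a large independent normal population, as in proofs of de Finetti type theorems for exponential families \citep[see][]{diaconis1990}. All random variables below have everywhere finite moment generating functions.

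Let $b(Y;S)$ be the mean of the first area after $\Phi_t$ is applied to the law of $(Y,S-Y)$. By Lemma~\ref{lem:param}(b) and (c), the estimate of $X_i$ in any posterior is $b(X_i;S)$. The three areas $Y$, $Y'$, $S-Y-Y'$ show that $b$ is additive in $Y$. For real $Y$, the range assumption gives $b(Ye_j;S)=\ell_j(Y;S)e_j$ for a scalar $\ell_j$. Applied to $Y(e_j+e_k)$, it gives $\ell_j=\ell_k$. So $b$ applies a single functional $\ell(\cdot\,;S)$ to each coordinate. This functional is additive, is nonnegative on nonnegative variables and fixes constants, so it is linear. The three areas $Y$, $S-Y$, $W$ and Lemma~\ref{lem:param}(c) give
\begin{equation}\label{eq:bath}
\ell(Y;S+W)=\ell(Y;S)\qquad\text{if $W$ is independent of $(Y,S)$.}
\end{equation}

Suppose that $|Y|\le1$. As $\ell$ depends only on joint laws, we may write $Y=q(U,S)$, where $q$ is the conditional quantile function and $U$ is uniform on $(0,1)$ and independent of $S$. Each $Y_j=q((U+j/n)\bmod1,S)$ has the same joint law with $S$ as $Y$. The average of $Y_1,\ldots,Y_n$ is a Riemann sum of a monotone function, and is within $2/n$ of $E[Y|S]$. Letting $n\to\infty$, we obtain
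\begin{equation}\label{eq:cond}
\ell(Y;S)=\ell(E[Y|S];S).
\end{equation}

Let $W_n=Z_1+\cdots+Z_n$, where the $Z_j\sim N(0,I_J)$ are independent of each other and of $(Y,S)$. Then $E[Y|S+W_n]=h_n((S+W_n)/n)$, where
$$
h_n(\gamma)=\frac{E[Ye^{\gamma^\top S-|S|^2/2n}]}{E[e^{\gamma^\top S-|S|^2/2n}]}\ \to\ h(\gamma)=\frac{E[Ye^{\gamma^\top S}]}{E[e^{\gamma^\top S}]}
$$
locally uniformly. These functions are continuous and bounded by one. For each $R>0$ there is therefore a $\delta>0$ such that, for large $n$,
$$
\Big|h_n\Big(\frac{S+W_n}{n}\Big)-h\Big(\frac{W_n}{n}\Big)\Big|\le\frac2R+\frac{2|W_n|}{nR}+\frac{2|S|}{n\delta}.
$$
By (\ref{eq:bath}), $\ell(|S|;S+W_n)=\ell(|S|;S)$ and $\ell(|W_n|;S+W_n)\le n\kappa$, where $\kappa=\ell(|Z_1|;Z_1)$. Apply $\ell(\cdot\,;S+W_n)$ to the last display, and let $n\to\infty$ and then $R\to\infty$. With (\ref{eq:bath}) and (\ref{eq:cond}), this gives
$$
\ell(Y;S)=\lim_{n\to\infty}\pi_n(h),\qquad\text{where }\pi_n(g)=\ell\big(g(W_n/n);W_n\big).
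$$
The $\pi_n$ are positive normalized linear functionals on bounded continuous functions, and they do not depend on $(Y,S)$. If $|g|\le1$ and $g$ vanishes on the ball of radius $R$, then $|\pi_n(g)|\le\kappa/R$. By the Riesz representation theorem they form a tight sequence of probability measures. Any weak limit point $\pi$ satisfies $\ell(Y;S)=\int h\,d\pi$ for all $S$ and all bounded $Y$.

Finally, let $Y\ge0$ be unbounded. Choose $R_k\uparrow\infty$ with $E[e^{k^2Y};Y>R_k]\le2^{-k}$, and put $Y^*=\sum_k(Y-R_k)^+$. Since $Y^*\le kY$ on $\{R_k<Y\le R_{k+1}\}$, all exponential moments of $Y^*$ are finite. Hence $\sum_k\ell((Y-R_k)^+;S)\le\ell(Y^*;S)<\infty$, and $\ell(\min(Y,R_k);S)\to\ell(Y;S)$. The representation extends to $Y$ by monotone convergence, and to signed $Y$ by linearity. \qed

\app{Appendix A5: Proof of Theorem~\ref{thm:aut}}

Write $M_\mu(z)=\int e^{z^\top x}\mu(dx)$ for $z\in\mathbb{C}^d$. The following lemma takes the place of continuity. The idea of making a signed measure positive by convolution is due to Ruzsa and Sz\'ekely \citep[see][]{ruzsa1988} and was refined by \cite{mattner1999}. We need the correcting factor to be compound Poisson with a vanishing rate and a fixed jump distribution.

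\begin{lem}\label{lem:repair}
Let $\ep>0$ and $\mu_n\in\cE(\R^d)$, let $\Lambda_n\ge0$ be finitely supported measures, and put $R_n=M_{\mu_n}/M_{\Po(\Lambda_n)}$. Suppose that, for every $k$,
\begin{equation}\label{eq:close}
\|R_n-1\|_k:=\sup_{|x|\le k}\int_{\R^d}|R_n(x+iy)-1|\,e^{-\ep|y|^2/2}\,dy\to0.
\end{equation}
Then there are a finite measure $w\ge0$ with all exponential moments, nonnegative numbers $\eta_n\to0$ and laws $\nu_n\in\cE(\R^d)$ such that
\begin{equation}\label{eq:exact}
\mu_n*N(0,\ep I)*\Po(\eta_nw)=\nu_n*\Po(\Lambda_n).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau_n$ be the continuous density of the signed measure $e^{\Lambda_n(\R^d)}\exp(-\Lambda_n)*\mu_n*N(0,\ep I)$. It has total mass one, and its transform $M_n(z)=R_n(z)e^{\ep z^\top z/2}$ is positive for real $z$. Let $\phi$ be the density of $N(0,\ep I)$. Fourier inversion of $e^{x^\top u}\{\tau_n(u)-\phi(u)\}$, with $x=ku/|u|$, gives
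$$
\sup_ue^{k|u|}|\tau_n(u)-\phi(u)|\le e^{\ep k^2/2}\|R_n-1\|_k.
$$
The right side tends to zero. It is finite for each $n$, because $R_n$ is bounded on $|{\rm Re}\,z|\le k$. Consequently $T=\sup_n|\tau_n|$ satisfies $T(u)\le c_ke^{-k|u|}$ for constants $c_k$. Also $M_n$ converges locally uniformly on $\R^d$ to a positive function, so $m_k=\inf_n\inf_{|x|\le k}M_n(x)>0$.

Choose radii with $r_1\ge4$ and $r_{j+1}\ge2r_j$, so large that
\begin{equation}\label{eq:radii}
\frac{j+1}{r_j}\int|s|^2e^{j|s|}T(s)\,ds\le\frac{m_j}{2},\qquad\frac{2c_{j+1}e^{-r_j}}{m_j}\le\frac1j.
\end{equation}
Let $q(r)=r-1-\log r$ for $r\ge1$ and $q(r)=0$ for $r<1$. Let $w$ have density $e^{-U}$, where
$$
U(u)=\sum_{j\ge1}r_j\,q(|u|/r_j).
$$
Since $U(u)/|u|\to\infty$, the measure $w$ has all exponential moments. The function $U$ is convex and has a Lipschitz gradient. If $N(r)$ is the number of $j$ with $r_j<r$, then $|\nabla U(u)|\le N(|u|)$, and $\|\nabla^2U(u)\|\le N(|u|)/|u|$ off the spheres $|u|=r_j$.

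Let $D_1=\{|u|\le r_2\}$ and $D_j=\{r_j<|u|\le r_{j+1}\}$ for $j\ge2$. On $D_j$ we have $|\nabla U(u)|\le j$ and $U(u)\le j|u|$. Put $\Omega(u,s)=U(u-s)-U(u)+s^\top\nabla U(u)\ge0$. We claim that
$$
\min\{1,\Omega(u,s)\}\le(j+1)|s|^2/r_j\qquad(u\in D_j,\ s\in\R^d).
$$
For $j=1$ this holds because the Hessian is everywhere bounded by $\sup_ll/r_l\le1/r_1$. For $j\ge2$ and $|s|\le r_j/2$, the segment from $u$ to $u-s$ lies between the radii $r_j/2$ and $r_{j+2}$, where the Hessian is bounded by $2(j+1)/r_j$. For $|s|>r_j/2$, the right side exceeds one. This proves the claim.

By the claim and (\ref{eq:radii}), for $u\in D_j$,
$$
e^{U(u)}(\tau_n*w)(u)=\int\tau_n(s)\,e^{s^\top\nabla U(u)-\Omega(u,s)}\,ds\ge M_n(\nabla U(u))-\frac{m_j}{2}\ge\frac{m_j}{2}.
$$
Thus $\tau_n*w\ge g$ for every $n$, where $g(u)=m_je^{-j|u|}/2$ on $D_j$. Let $\eta_n=\sup_u\tau_n^-(u)/g(u)$, where $\tau_n^-$ is the negative part. By (\ref{eq:radii}), $T/g\le1/j$ on $D_j$ for $j\ge2$. On bounded sets $g$ is bounded below and $\tau_n^-\to0$ uniformly. Hence $\eta_n$ is finite and tends to zero. Finally,
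$$
\tau_n*\exp(\eta_nw)=(\tau_n+\eta_n\tau_n*w)+\sum_{k\ge2}\frac{\eta_n^k}{k!}\,(\tau_n*w)*w^{*(k-1)}\ge0.
$$
So $\nu_n=\tau_n*\Po(\eta_nw)$ belongs to $\cE(\R^d)$ and satisfies (\ref{eq:exact}).
\end{proof}

We now prove the theorem. Uniqueness follows from (\ref{eq:poisson}). Point masses are the invertible elements of $\cE(\R^d)$, so $\Phi$ and $\Phi^{-1}$ preserve the relation $\doteq$. We identify translates throughout.

\medskip\noindent
\emph{Step 1: Poisson laws are sent to Poisson laws.}
Convolution factors of a law in $\cE(\R^d)$ belong to $\cE(\R^d)$, so $\Phi$ permutes the infinitely divisible laws in this class. By the L\'evy-Khintchine formula and the moment criterion in \citet[Theorems~8.1 and 25.3]{sato1999}, these laws correspond, up to translation, to the cone $\cK$ of pairs $(\Sigma,\Lambda)$. Here $\Sigma$ is nonnegative definite, $\Lambda\ge0$ is a measure on $\R^d\setminus\{0\}$ with $\int|x|^2e^{k|x|}\Lambda(dx)<\infty$ for all $k$, and convolution corresponds to addition.

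Thus $\Phi$ is an additive bijection of $\cK$. It preserves the componentwise order and commutes with positive rational multiples. By monotonicity it commutes with all positive multiples. It therefore permutes the extreme rays of $\cK$, which are generated by the normal elements $G_v=(vv^\top,0)$ and the Poisson elements $P_x=(0,\delta_x)$, with $v,x\ne0$.

We use an instance of the observation of \cite{levy1937} that the exponential of a polynomial with a negative coefficient can have nonnegative coefficients. Let
$$
p(s)=s-\tfrac12s^2+\tfrac23s^3+\tfrac12s^4,\qquad F=e^p.
$$
Then $F(0)=F'(0)=1$ and $F''=(2s+11s^2+8s^5+4s^6)F$. By induction, all Taylor coefficients of $F$ are nonnegative. With powers read as convolution powers,
\begin{equation}\label{eq:levy}
\exp(p(\sigma))\ge0\qquad\text{for every finitely supported measure }\sigma\ge0.
\end{equation}

Suppose that $d\ge2$. The identity $2G_v+2G_u=G_{v+u}+G_{v-u}$, with $u$ not parallel to $v$, shows that $G_v$ is dominated by a finite sum of elements of other extreme rays. No $P_x$ has this property, so $\Phi$ preserves the two types of ray. Suppose that $d=1$, so that there is only one normal ray. By (\ref{eq:levy}) with $\sigma=\delta_x$, the law $\Po(\frac12\delta_{2x})$ is a convolution factor of $\Po(\delta_x+\frac23\delta_{3x}+\frac12\delta_{4x})$. If $\Phi P_{2x}$ were normal, a nondegenerate normal law would be a factor of a discrete law, which is impossible. The same applies to $\Phi^{-1}$. In every dimension, therefore,
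$$
\Phi P_x=r(x)P_{a(x)},
$$
where $r>0$ and $a$ is a bijection of $\R^d\setminus\{0\}$. Set $a(0)=0$ and $r(0)=1$.

\medskip\noindent
\emph{Step 2: $a$ and $\log r$ are additive.}
For a finitely supported signed measure $\Lambda$, put $\tilde\Lambda=\sum_x\Lambda(\{x\})r(x)\delta_{a(x)}$. If $\exp(\Lambda)\ge0$, then $\exp(\tilde\Lambda)\ge0$. Indeed, the normalization $\nu$ of $\exp(\Lambda)$ satisfies $\nu*\Po(\Lambda^-)=\Po(\Lambda^+)$. Hence $\Phi\nu*\Po(\tilde\Lambda^-)\doteq\Po(\tilde\Lambda^+)$, and convolving with $\exp(-\tilde\Lambda^-)$ shows that $\exp(\tilde\Lambda)$ is a positive multiple of a translate of $\Phi\nu$.

Let $x,y\ne0$ with $x\ne\pm y$. The point $z=a(x+y)$ differs from $0$, $a(x)$, $a(y)$, $a(2x)$ and $a(2y)$. Take $\Lambda=p(\ep u\delta_x+\ep\delta_y)$ with $u,\ep>0$. By (\ref{eq:levy}), the mass of $\exp(\tilde\Lambda)$ at $z$ is nonnegative. As $\ep\to0$, this mass equals
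\begin{align*}
\ep^2\Big[&u\,r(x)r(y)\,1\{z=a(x)+a(y)\}+\tfrac12u^2r(x)^2\,1\{z=2a(x)\}\\
&+\tfrac12r(y)^2\,1\{z=2a(y)\}-u\,r(x+y)\Big]+O(\ep^3).
\end{align*}
Since $a(x)\ne a(y)$, at most one indicator is nonzero. The bracket is nonnegative for all $u>0$, so it must be the first one. Hence $a(x+y)=a(x)+a(y)$ and $r(x+y)\le r(x)r(y)$. The same argument for $\Phi^{-1}$ at $a(x)$ and $a(y)$ gives the reverse inequality.

Thus $\chi=(a,\log r)$ is additive on all such pairs. For arbitrary $x,y$, choose $v$ outside a finite exceptional set. Then $\chi(x+y)+\chi(v)=\chi(x+y+v)=\chi(x)+\chi(y)+\chi(v)$, so $\chi$ is additive everywhere.

\medskip\noindent
\emph{Step 3: $a$ and $\log r$ are linear.}
The function $r|a|^2$ is bounded on the unit ball. Otherwise, choose $x_n$ in the ball with $r(x_n)|a(x_n)|^2\ge4^n$. The image of $\sum_n2^{-n}P_{x_n}\in\cK$ dominates every $2^{-n}r(x_n)P_{a(x_n)}$, so it has infinite variance, a contradiction. Since $r(x)r(-x)=1$, multiplying the bounds at $x$ and $-x$ shows that $|a|^4$ is bounded on the ball.

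An additive real function that is bounded above on an open set is linear. Hence $a(x)=Ax$ with $A$ nonsingular. Then $r$ is bounded on $\{1/2<|x|<1\}$, so $r(x)=e^{\gamma^\top x}$ for some $\gamma$. Compose $\Phi$ with the inverse of $\mu\mapsto A\mu^\gamma$. By (\ref{eq:poisson}), we may now assume that $\Phi$ fixes $\Po(\Lambda)$ for every finitely supported $\Lambda\ge0$. It remains to prove that $\Phi\mu\doteq\mu$ for all $\mu$.

\medskip\noindent
\emph{Step 4: variances of compound Poisson laws.}
Fix $v\in\R^d$. Let $V(\mu)$ be the variance of $v^\top X$ under $\mu$, and let $h(\mu)=V(\Phi\mu)$. The functional $h$ is nonnegative, additive under convolution and positively homogeneous on $\cK$. It equals $V$ on $\Po(\Lambda)$ for finitely supported $\Lambda$.

Let $\Lambda\ge0$ be finite with all exponential moments. Obtain $\Lambda_n$ by restricting $\Lambda$ to $|x|\le n$ and rounding each coordinate toward zero to a multiple of $1/n$. With $\mu_n=\Po(\Lambda)$, the functions $R_n$ of Lemma~\ref{lem:repair} tend to one locally uniformly, and are uniformly bounded on each set $|{\rm Re}\,z|\le k$. So (\ref{eq:close}) holds for every $\ep>0$. Applying $h$ to (\ref{eq:exact}) and using $h(\nu_n)\ge0$, we obtain
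$$
h(\Po(\Lambda))+\ep\,h(N(0,I))+\eta_n\,h(\Po(w))\ge V(\Po(\Lambda_n)).
$$
Letting $n\to\infty$ and then $\ep\to0$ gives $h(\Po(\Lambda))\ge V(\Po(\Lambda))$.

By restricting to $|x|>\delta$ and using monotonicity, $h\ge V$ on every element of $\cK$ of the form $(0,\Lambda)$. These are the elements that dominate no $G_u$ with $u\ne0$, so $\Phi$ permutes them. The same inequality holds for $\Phi^{-1}$, and hence $h=V$ on all of them.

\medskip\noindent
\emph{Step 5: variances of all laws.}
Let $\mu\in\cE(\R^d)$ be centered with covariance matrix $\Sigma=\sum_{l=1}^dv_lv_l^\top$, and fix $\ep>0$. Let $\mu_n$ be the law of $n^{-1/2}$ times the sum of $n$ independent draws from $\mu$, and let $\mu_\infty=N(0,\Sigma)$. Put
$$
\Lambda_j=\frac{j^2}{2}\sum_{l=1}^d\big(\delta_{v_l/j}+\delta_{-v_l/j}\big),\qquad R_{n,j}=M_{\mu_n}/M_{\Po(\Lambda_j)}.
$$
The law $\Po(\Lambda_j)$ has covariance matrix $\Sigma$, and $R_{\infty,j}\to1$ locally uniformly as $j\to\infty$. With $\xi_l=v_l^\top x$ and $\zeta_l=v_l^\top y$,
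\begin{align*}
\log|R_{\infty,j}(x+iy)|
&=\sum_l\Big[\frac{\xi_l^2-\zeta_l^2}{2}+j^2\Big(1-\cosh\frac{\xi_l}{j}\cos\frac{\zeta_l}{j}\Big)\Big]\\
&\le\frac12\sum_l\Big[\xi_l^2+\Big(\cosh\frac{\xi_l}{j}-1\Big)\zeta_l^2\Big].
\end{align*}
For $|x|\le k$ and large $j$, this is at most a constant plus $\ep|y|^2/4$. By dominated convergence, $\|R_{\infty,j}-1\|_k\to0$ for every $k$. For fixed $j$, we have $R_{n,j}\to R_{\infty,j}$ locally uniformly, with a uniform bound on $|{\rm Re}\,z|\le j$. Choose $n_j$ with $\|R_{n_j,j}-R_{\infty,j}\|_j\le1/j$. Then Lemma~\ref{lem:repair} applies to the sequence $(\mu_{n_j},\Lambda_j)$.

Define $h_n(\nu)=n^{-1}h((\sqrt n\,I)\nu)$. This functional is nonnegative and additive, and by Step~4 it equals $V$ on compound Poisson laws. Moreover $h_n(\mu_n)=h(\mu)$ and $h_n(N(0,\ep I))=\ep h(N(0,I))$. Applying $h_{n_j}$ to the $j$th identity (\ref{eq:exact}) gives
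$$
h(\mu)+\ep\,h(N(0,I))+\eta_j\,V(\Po(w))\ge V(\Po(\Lambda_j))=V(\mu).
$$
Letting $j\to\infty$ and then $\ep\to0$ gives $V(\Phi\mu)\ge V(\mu)$. The same holds for $\Phi^{-1}$, and $v$ was arbitrary. Hence $\Phi$ preserves covariance matrices.

\medskip\noindent
\emph{Step 6: conclusion.}
For every $x\in\R^d$, the map $\nu\mapsto\{\Phi(\nu^{-x})\}^x$ is again an automorphism that fixes every Poisson element. By Steps~4 and~5, it preserves covariance matrices. Taking $\nu=\mu^x$ shows that $(\Phi\mu)^x$ and $\mu^x$ have the same covariance matrix. Thus $\log M_{\Phi\mu}$ and $\log M_\mu$ have the same Hessian on $\R^d$. They differ by a linear function, so $\Phi\mu\doteq\mu$. \qed

\end{document}
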